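\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ent}{\mathsf{H}}

\title{Limits of Exact Data Reduction for\\ Generalized Hellinger Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Hellinger (R\'enyi) likelihood of order $\alpha$ has a $k$-dimensional sufficient statistic on every $k$-parameter $\alpha$-exponential family. We show that, for non-integer $\alpha>0$, such a reduction in dimension merges almost no histograms. Fix an i.i.d.\ source with full support on $m\ge3$ letters, and take any strictly positive model in which no two letters have a constant probability ratio. Then every statistic that is sufficient for this likelihood determines the whole histogram of a sample of size $n$, outside an event of probability at most $n^{-1/2+o(1)}$. The bound is uniform in the model. The exponent $1/2$ is optimal, and the conclusion fails for every integer order when $m$ is large. For rational non-integer $\alpha$ and a fixed $\alpha$-exponential family of the above kind, $O(\log n)$ digits of the statistic already determine the histogram with this probability. We also drop sufficiency altogether. In any differentiable model where at most one letter has zero score at each parameter, an estimator that solves the estimating equation of non-integer order with probability tending to one has, to first order, at least the entropy of the histogram.
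\end{abstract}

\noindent\textbf{Keywords:} Data reduction, estimating equations, Hellinger distance, linear independence of radicals, Pila--Wilkie theorem, R\'enyi divergence, sufficient statistics.

\section{Introduction}
\label{sec:intro}

Minimum Hellinger distance estimation and its power divergence variants are standard robust alternatives to maximum likelihood \cite{Beran,CressieRead,Lindsay}. Gayen and Kumar \cite{GK17} showed that these methods, like maximum likelihood, have sufficient statistics of low dimension on suitable models. In this paper we determine how much of the sample such statistics can discard.

Let $\X=\{1,\dots,m\}$ with $m\ge3$, and let $\cP$ be the set of strictly positive probability measures on $\X$. Let $X_1,\dots,X_n$ be drawn independently from some $R\in\cP$. The \emph{histogram} of the sample is the vector $N$ of counts $N_x:=\#\{j:X_j=x\}$. It lies in
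\[
\cN_n:=\Big\{N\in\Z_{\ge0}^m:\sum_xN_x=n\Big\}.
\]
Consider a model $\Pi=\{P_\theta:\theta\in\Theta\}\subset\cP$, which need not contain $R$. For $\alpha>0$, $\alpha\ne1$, minimizing the R\'enyi divergence $D_\alpha(N/n,P_\theta)$ amounts to maximizing the \emph{generalized Hellinger likelihood}
\begin{equation}
\label{eq:likelihood}
L^{(\alpha)}(N;\theta):=\frac1{1-\alpha}\log\sum_{x}(N_x/n)^\alpha P_\theta(x)^{1-\alpha}.
\end{equation}
The Hellinger distance corresponds to $\alpha=1/2$, and the robust range is $0<\alpha<1$. For a differentiable model with score $s(x;\theta):=\nabla\log P_\theta(x)$, the estimating equation is
\begin{equation}
\label{eq:estimating}
\sum_xN_x^\alpha P_\theta(x)^{1-\alpha}s(x;\theta)=0.
\end{equation}

Following \cite[Sec.~3]{GK17}, a statistic $T=T(X_1,\dots,X_n)$ is \emph{sufficient} for $L^{(\alpha)}$ if there is a factorization
\begin{equation}
\label{eq:factorization}
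L^{(\alpha)}(N;\theta)=g(\theta,T)+h(X_1,\dots,X_n).
\end{equation}
We impose no regularity on $T$, $g$ or $h$, and they may depend on $n$. The $\alpha$-exponential family $\mathscr{E}_\alpha(Q,f,\Theta)$ of \cite{KumarSason}, with $Q\in\cP$, $f:\X\to\R^k$ and $\Theta\subset\R^k$ open, consists of the measures
\[
P_\theta(x)\propto\big[Q(x)^{1-\alpha}+(1-\alpha)\theta^Tf(x)\big]^{\frac1{1-\alpha}}.
\]
By \cite[Th.~2(d)]{GK17}, the statistic
\begin{equation}
\label{eq:T4}
T_4(N):=\frac{\sum_xN_x^\alpha f(x)}{\sum_xN_x^\alpha Q(x)^{1-\alpha}}\in\R^k
\end{equation}
is sufficient for $L^{(\alpha)}$ on this family.

The same theorem gives $k$-dimensional statistics $T_1,T_2,T_3$ for the usual likelihood and for the robust likelihoods of Basu et al.\ \cite{BHHJ} and Jones et al.\ \cite{JHHB}, each on its own family. These three can compress the data substantially. If $Q$ is uniform and $f(x)=x$, each is a multiple of the sample mean. It then takes $(m-1)n+1$ values, whereas there are about $n^{m-1}/(m-1)!$ histograms. A good choice of $f$ matters here, since an average of rationally independent numbers determines the histogram. We ask whether a good choice of $Q$ and $f$, or of some entirely different model, gives a comparable compression for \eqref{eq:likelihood}.

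The later work on generalized sufficiency measures a statistic by its dimension. Gayen and Kumar \cite{GK22} proved Fisher--Darmois--Koopman--Pitman theorems for the likelihoods of \cite{BHHJ,JHHB}, and Singh, Ghosh and Hazra \cite{SGH} did so for the logarithmic norm relative entropy. On a finite alphabet, however, dimension does not tell us which samples are merged. For classical sufficiency, Denny \cite{Denny} studied when a sufficient statistic on a countable space is forced to be one-to-one up to permutations, and Hayashi and Tan \cite{HayashiTan} found the memory needed for approximate sufficiency. We know of no earlier lower bound of the present kind for a generalized likelihood.

The closest arithmetic result is due to Harrison \cite{Harrison}. He bounds the number of non-trivial equal sums of irrational powers by combining o-minimal point counting with functional transcendence, and our treatment of irrational $\alpha$ follows that strategy. His equations have unit coefficients. The equation $T_4(N)=T_4(M)$ is bilinear in the powers, and we need a bound that is uniform over all its real coefficients. Moreover, for rational $\alpha$ the equation is algebraic, and the point counting theorem gives no information. There we use Besicovitch's theorem on radicals \cite{Besicovitch}. In both cases the proof ends with the same rigidity lemma for the bilinear equation.

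Call $\Pi$ \emph{separating} if $P_\theta(x)/P_\theta(y)$ is a non-constant function of $\theta$ whenever $x\neq y$. Some such condition is needed: if $P_\theta(x)=P_\theta(y)$ for all $\theta$, then exchanging $N_x$ and $N_y$ does not change the likelihood. Our results, in which $m$, $R$ and $\alpha$ are fixed and $n\to\infty$, are these.
\begin{itemize}
\item[(a)] For non-integer $\alpha$ and any separating model, every sufficient statistic determines $N$ outside an event of probability at most $n^{-1/2+o(1)}$, uniformly in the model. It also takes at least $(1-o(1))|\cN_n|$ values.
\item[(b)] For rational non-integer $\alpha$ and a fixed separating $\alpha$-exponential family, the same probability bound holds when $T_4$ is known only to $O(\log n)$ digits.
\item[(c)] The exponent $1/2$ in (a) cannot be increased, and (a) fails for every integer $\alpha\ge2$ when $m>4\alpha+1$.
\item[(d)] For non-integer $\alpha$, and under a mild condition on the scores, a root of \eqref{eq:estimating} by itself confines a typical histogram to a list of size $n^\eta$, for any fixed $\eta>0$.
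\end{itemize}
Parts (a) and (b) are proved in Section~\ref{sec:main}, part (c) in Section~\ref{sec:sharp}, and part (d) in Section~\ref{sec:estimating}. Section~\ref{sec:summary} is a summary. The rigidity lemma and some probability estimates are proved in the two appendices.

\section{Sufficient Statistics and the Histogram of the Sample}
\label{sec:main}

\begin{definition}
A histogram $N\in\cN_n$ is \emph{ambiguous} for $\Pi$ if there is $M\in\cN_n$, $M\ne N$, such that $L^{(\alpha)}(N;\theta)-L^{(\alpha)}(M;\theta)$ does not depend on $\theta$.
\end{definition}

By \eqref{eq:factorization}, if the observed histogram is not ambiguous, then all samples with the observed value of a sufficient statistic have that histogram. So we have to bound the probability of ambiguity.

We shall reduce this to a single equation. Let $r_1,\dots,r_m$ be positive numbers and let $b_1,\dots,b_m$ be distinct real numbers. For a non-zero vector $N$ with non-negative entries, put
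\[
t_{r,b}(N):=\frac{\sum_xb_xr_xN_x^\alpha}{\sum_xr_xN_x^\alpha}.
\]
Clearing denominators shows that $t_{r,b}(N)=t_{r,b}(M)$ is equivalent to
\begin{equation}
\label{eq:collision}
\sum_{x,y}(b_y-b_x)\,r_xr_y\,(N_xM_y)^\alpha=0.
\end{equation}
The plan is to show that \eqref{eq:collision} splits into many shorter equations, one for each multiplicative class of the products $N_xM_y$, and that the split system usually forces $M=N$. The first lemma supplies the second step.

\begin{definition}
Elements $g_1,\dots,g_m$ of an abelian group are \emph{free} if there is $q\in\{0,2,3,\dots\}$ with the following property. For $\nu\in\Z^m$ with $\sum_x\nu_x=0$, we have $\sum_x\nu_xg_x=0$ if and only if $\nu\in q\Z^m$.
\end{definition}

\begin{lemma}
\label{lem:rigidity}
Let $b_1,\dots,b_m$ be distinct real numbers, $m\ge3$. There is a non-zero real homogeneous polynomial $\Delta_b$ in $m$ variables, of degree bounded in terms of $m$, for which the following holds. Let $g_1,\dots,g_m,h_1,\dots,h_m$ belong to an abelian group $G$, with $g_1,\dots,g_m$ free. Let $u\in(0,\infty)^m$ satisfy $\Delta_b(u)\ne0$, and let $w\in[0,\infty)^m$ be non-zero. If
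\begin{equation}
\label{eq:split}
\sum_{(x,y):\,g_x+h_y=\gamma}(b_y-b_x)\,u_xw_y=0\qquad\text{for every }\gamma\in G,
\end{equation}
then $w$ is proportional to $u$.
\end{lemma}

The proof is in Appendix~\ref{app:rigidity}. The next two lemmas provide the splitting, for rational and for irrational $\alpha$ respectively.

Suppose that $\alpha=p/q$ in lowest terms, with $q\ge2$. For a positive integer $E$, let $G_E$ be the multiplicative group of positive rationals modulo the subgroup generated by the $q$th powers and the primes dividing $E$. We write $G_E$ additively and denote the class of $z$ by $[z]$. Each class contains exactly one $q$th-power-free integer that is coprime to $E$.

\begin{lemma}
\label{lem:rational}
Let $\alpha=p/q$ be as above, let $c\in\R^d$, and let $B\ge1$ be an integer. There is a positive integer $E\le B^{d^2}$ such that every solution $z\in\{0,\dots,B\}^d$ of $\sum_ic_iz_i^\alpha=0$ satisfies
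\[
\sum_{i:\,z_i>0,\ [z_i]=\gamma}c_iz_i^\alpha=0\qquad\text{for every }\gamma\in G_E.
\]
\end{lemma}

\begin{proof}
The coefficients $c_i$ may involve arbitrarily many radicals. We therefore eliminate them by means of a few solutions, a device familiar from equations in roots of unity (see \cite{Evertse}).

Let $V\subset\R^d$ be the span of the vectors $z^\alpha:=(z_i^\alpha)_i$, where $z$ runs over the solutions. Choose at most $d$ solutions that give a basis of $V$, and let $E$ be the product of their non-zero entries. Let $K\subset\R$ be the field generated by the positive $q$th roots of the primes dividing $E$. The basis vectors lie in $K^d$. Hence $V$ is defined by linear equations with coefficients in $K$.

Besicovitch's theorem \cite{Besicovitch} says that the positive $q$th roots of the $q$th-power-free positive integers are linearly independent over $\Q$. Consequently the roots of those that are coprime to $E$ are linearly independent over $K$. For an integer $z\ge1$ we have $z^\alpha\in K\sigma^{1/q}$, where $\sigma$ is the $q$th-power-free integer coprime to $E$ in the class $p[z]$. Since $p$ and $q$ are coprime, distinct classes $[z]$ give distinct $\sigma$.

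Now take a solution $z$ and a class $\gamma$, and replace by zero all entries of $z^\alpha$ except those with $[z_i]=\gamma$. By the linear independence just noted, the resulting vector satisfies every $K$-linear equation that $z^\alpha$ satisfies. So it lies in $V$, and is therefore orthogonal to $c$.
\end{proof}

A \emph{Nash function} is a real analytic function with semialgebraic graph. The following fact is classical, and we include its short proof.

\begin{lemma}
\label{lem:irrational}
Let $\alpha$ be irrational. Let $z_1,\dots,z_d$ be positive Nash functions on a ball, no two of which have a constant ratio. Then $z_1^\alpha,\dots,z_d^\alpha$ are linearly independent over $\R$.
\end{lemma}

\begin{proof}
Restrict to a segment, with coordinate $\xi$, on which the ratios remain non-constant. Then $\mathbb{F}:=\mathbb{C}(\xi,z_1,\dots,z_d)$ is the function field of a compact Riemann surface, and it is closed under differentiation. If the lemma fails, take a shortest relation $\sum_iy_i=0$ with $y_i=\varphi_iz_i^\alpha$ and $\varphi_i\in\mathbb{F}\setminus\{0\}$. It has at least two terms, say $y_1$ and $y_2$. Each $y_i'/y_i$ belongs to $\mathbb{F}$, and
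\[
\sum_i\Big(\frac{y_i'}{y_i}-\frac{y_1'}{y_1}\Big)y_i=0
\]
is a shorter relation. So $y_2'/y_2=y_1'/y_1$, that is,
$\alpha\,d\log(z_2/z_1)=d\log(\varphi_1/\varphi_2)$.
Taking residues at a zero of the non-constant function $z_2/z_1$ shows that $\alpha$ is rational, a contradiction.
\end{proof}

Below, \emph{definable} means definable with parameters in the real field with exponentiation. This structure is o-minimal \cite{Wilkie}, and the function $z\mapsto z^\alpha$ on $[0,\infty)$ is definable in it. We use the theorem of Pila and Wilkie \cite{PilaWilkie} in the form given by Pila \cite[Th.~3.6]{Pila}.

\medskip
\noindent\textbf{Counting Theorem.} \emph{Let $(Z_y)$ be a definable family of subsets of $\R^d$, and let $\varepsilon>0$. There are a constant $C$ and finitely many definable families of blocks with the following property. For all $y$ and $n\ge1$, the rational points of $Z_y$ of height at most $n$ are covered by at most $Cn^\varepsilon$ blocks from these families, each contained in $Z_y$.}
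\medskip

The height of a rational point is the largest absolute value of the numerators and denominators of its coordinates. A \emph{block} is a connected definable open subset of a semialgebraic $C^1$ manifold. In particular, a block is a countable union of semialgebraic sets, and it either is a point or contains a non-constant Nash arc.

The last lemma says that the exceptional histograms are rare. We regard $\cP$ as an open subset of $\R^{m-1}$.

\begin{lemma}
\label{lem:rare}
Fix $R\in\cP$, and let $N$ be the histogram of $n$ independent draws from $R$.
\begin{enumerate}
\item[(a)] Fix a definable family of subsets of $\cP$. Then $\Pr(N/n\in Y)\le n^{-1/2+o(1)}$, uniformly over the members $Y$ that have empty interior.
\item[(b)] Fix $q\ge2$ and $A>0$. Uniformly over $E\le n^A$, with probability at least $1-n^{-1/2+o(1)}$, all $N_x$ are positive and $[N_1],\dots,[N_m]$ are free in $G_E$.
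\item[(c)] Fix $0<\kappa<1/6$. With probability $1-o(1)$, all $N_x$ are positive, $\gcd(N_x,N_y)\le n^\kappa$ for $x\ne y$, and no $N_x$ is divisible by the square of an integer larger than $n^\kappa$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rare}. The four lemmas together give our main result.

\begin{theorem}
\label{thm:main}
Let $\alpha>0$ be a non-integer, and let $m\ge3$, $R\in\cP$ and $\varepsilon>0$. There is a constant $C=C(\alpha,m,R,\varepsilon)$ such that the following hold for all $n\ge1$.
\begin{enumerate}
\item[(i)] For all positive $r_1,\dots,r_m$ and all distinct real $b_1,\dots,b_m$,
\[
\Pr\big(t_{r,b}(M)=t_{r,b}(N)\text{ for some }M\in\cN_n\setminus\{N\}\big)\le Cn^{-1/2+\varepsilon}.
\]
\item[(ii)] For every separating model $\Pi\subset\cP$,
\[
\Pr(N\text{ is ambiguous for }\Pi)\le Cn^{-1/2+\varepsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
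(a) \emph{Reduction of (ii) to (i).} Let $\mathcal{V}\subset\R^m$ be the span of the vectors $(P_\theta(x)^{1-\alpha})_x$, $\theta\in\Theta$, and let $r$ be one of these vectors. Since $\Pi$ is separating, for $x\neq y$ the condition $v_x/r_x=v_y/r_y$ defines a proper subspace of $\mathcal{V}$. Choose $v\in\mathcal{V}$ outside all these subspaces, and put $b_x:=v_x/r_x$. Then the $b_x$ are distinct.

If $L^{(\alpha)}(N;\cdot)-L^{(\alpha)}(M;\cdot)$ is constant, there is $\lambda>0$ such that $N^\alpha-\lambda M^\alpha$ is orthogonal to $\mathcal{V}$. In particular it is orthogonal to $r$ and $v$, which gives $t_{r,b}(N)=t_{r,b}(M)$.

For the proof of (i), define
\[
Y_{r,b}:=\big\{P\in\cP:\Delta_b\big(r_1P(1)^\alpha,\dots,r_mP(m)^\alpha\big)=0\big\}.
\]
The map $P\mapsto(r_xP(x)^\alpha)_x$ induces a homeomorphism of $\cP$ onto the positive part of projective space. So $Y_{r,b}$ has empty interior. Since the degree of $\Delta_b$ is bounded, all the sets $Y_{r,b}$ belong to one definable family.

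\medskip
(b) \emph{Proof of (i) for rational $\alpha$.} Apply Lemma~\ref{lem:rational} with $d=m^2$, $B=n^2$ and the coefficients $(b_y-b_x)r_xr_y$. It yields an integer $E\le n^{2m^4}$, which depends on $r$, $b$ and $n$ but not on the sample. By Lemma~\ref{lem:rare}(a) and (b), outside an event of probability at most $n^{-1/2+o(1)}$, uniformly in $r$ and $b$, we have $N/n\in\cP\setminus Y_{r,b}$ and the classes $g_x:=[N_x]$ are free in $G_E$.

Let $N$ have these properties, and let $M\in\cN_n$ satisfy \eqref{eq:collision}. Put $u_x:=r_xN_x^\alpha$ and $w_y:=r_yM_y^\alpha$. Put $h_y:=[M_y]$ if $M_y>0$, and $h_y:=0$ otherwise. Lemma~\ref{lem:rational}, applied to the solution $(N_xM_y)_{x,y}$, gives \eqref{eq:split}. By Lemma~\ref{lem:rigidity}, $M$ is proportional to $N$. Both have sum $n$, so $M=N$.

\medskip
(c) \emph{Proof of (i) for irrational $\alpha$.} Let $\overline{\cP}$ be the closed simplex, and consider the definable family
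\[
Z_{r,b}:=\big\{(P,P')\in\cP\times\overline{\cP}:P\ne P',\ t_{r,b}(P)=t_{r,b}(P')\big\}.
\]
We claim that the projection to the first factor of any block in $Z_{r,b}$ has empty interior.

Suppose not. The block is a countable union of semialgebraic sets, so one of them has a projection of positive measure, and hence with non-empty interior. By semialgebraic choice and Nash stratification \cite{BCR}, $Z_{r,b}$ then contains the graph of a Nash map $P\mapsto P'$ defined on a ball in $\cP$. Shrink the ball so that each coordinate $P'(y)$ is either positive throughout or identically zero.

Let $G$ be the multiplicative group of positive Nash functions on the ball, modulo constants. Let $g_x$ be the class of $P(x)$. Let $h_y$ be the class of $P'(y)$, or the trivial class if $P'(y)$ vanishes. The ratios $P(x)/P(m)$, $x<m$, are coordinates on $\cP$, so the $g_x$ are free with $q=0$. Equation \eqref{eq:collision} holds on the ball with $(P,P')$ in place of $(N,M)$. Group its non-zero terms by the class of $P(x)P'(y)$. By Lemma~\ref{lem:irrational}, each group sums to zero identically. Thus \eqref{eq:split} holds at each point of the ball, with $u_x=r_xP(x)^\alpha$ and $w_y=r_yP'(y)^\alpha$. At a point outside $Y_{r,b}$, Lemma~\ref{lem:rigidity} gives $P'=P$. This contradicts the definition of $Z_{r,b}$ and proves the claim.

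Now suppose that $N$ has positive entries and that $M\in\cN_n\setminus\{N\}$ satisfies \eqref{eq:collision}. Then $(N/n,M/n)$ is a rational point of $Z_{r,b}$ of height at most $n$. By the Counting Theorem and the claim, all such $N/n$ lie in a union of $O(n^{\varepsilon/2})$ sets with empty interior. These sets come from finitely many definable families that do not depend on $r$ and $b$. Lemma~\ref{lem:rare}(a) bounds the probability of their union by $O(n^{-1/2+\varepsilon})$. Finally, the probability that $N$ has a zero entry is exponentially small.
\end{proof}

Let $\Ent$ denote Shannon entropy.

\begin{corollary}
\label{cor:entropy}
Let $\alpha>0$ be a non-integer. For each $n$, let $T$ be sufficient for $L^{(\alpha)}$ on a separating model, which may depend on $n$. Then $T$ takes at least $(1-o(1))\binom{n+m-1}{m-1}$ values. Moreover, under any fixed $R\in\cP$,
\[
\Ent(N\mid T)\le n^{-1/2+o(1)}\qquad\text{and}\qquad\Ent(T)\ge\frac{m-1}2\log n-O(1).
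\]
\end{corollary}

\begin{proof}
The uniform distribution on $\cN_n$ is the mixture of the multinomial laws over a uniformly distributed $R\in\cP$. By Theorem~\ref{thm:main} and dominated convergence, the proportion of ambiguous histograms tends to zero. Distinct unambiguous histograms give distinct values of $T$, which proves the first assertion.

A value of $T$ either determines $N$ or arises only from ambiguous histograms. Hence
\[
\Ent(N\mid T)\le\Pr(N\text{ is ambiguous})\log|\cN_n|.
\]
Lastly, $\Ent(T)\ge\Ent(N)-\Ent(N\mid T)$, and $\Ent(N)\ge\frac{m-1}2\log n-O(1)$ by \eqref{eq:maxprob}.
\end{proof}

\begin{remark}
The projection equation for $D_\alpha$ on $\mathscr{E}_\alpha$ reads $T_4(P_\theta)=T_4(N)$ (see \cite[Th.~6]{KumarSason} and \cite[Sec.~2]{GK17}). So its solution $\theta$, when it exists, determines $T_4(N)$. On a separating one-parameter family of non-integer order, this single real number therefore determines all $m$ counts with probability tending to one.
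\end{remark}

\begin{remark}
The exponent of $P_\theta$ in \eqref{eq:likelihood} played no role beyond being non-zero. Theorem~\ref{thm:main}(ii) holds for any likelihood that is a non-zero multiple of $\log\sum_xN_x^\alpha P_\theta(x)^\beta$, plus a function of $\theta$, plus a function of the sample, provided that $\alpha>0$ is not an integer and $\beta\ne0$.
\end{remark}

One might suspect that Theorem~\ref{thm:main} depends on knowing $T_4$ to infinite precision. For rational $\alpha$, the uniformity in $r$ and $b$ shows that it does not.

\begin{theorem}
\label{thm:digits}
Let $\alpha>0$ be rational and not an integer, and let $\mathscr{E}_\alpha(Q,f,\Theta)$ be separating. There is $A=A(\alpha,Q,f)$ such that, for every $R\in\cP$, $\varepsilon>0$ and $n\ge2$,
\[
\Pr\big(\|T_4(M)-T_4(N)\|\le n^{-A}\text{ for some }M\in\cN_n\setminus\{N\}\big)\le Cn^{-1/2+\varepsilon},
\]
where $C$ is the constant of Theorem~\ref{thm:main}.
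\end{theorem}

\begin{proof}
Put $r_x:=Q(x)^{1-\alpha}$. As the family is separating, the vectors $f(x)/r_x$ are distinct. Choose a unit vector $v$ for which the numbers $b_x:=v^Tf(x)/r_x$ are distinct. Then $v^TT_4=t_{r,b}$. We show that all near coincidences of $t_{r,b}$ on $\cN_n$ are exact coincidences of a single $t_{r',b'}$.

Let $\mathcal{K}$ be a compact box with rational vertices that contains $(r,b)$, and on which all $r'_x$ are positive and all $b'_x$ are distinct. Let $c(r',b')\in\R^{m^2}$ have entries $(b'_y-b'_x)r'_xr'_y$. For a real $m^2\times m^2$ matrix $Z$, put
\[
\mu(Z):=\min_{(r',b')\in\mathcal{K}}\|Z\,c(r',b')\|^2.
\]
By the Tarski--Seidenberg theorem, the graph of $\mu$ is defined by sign conditions on finitely many polynomials $F_j(Z,Y)$ with integer coefficients. For each $Z$, some $F_j(Z,\cdot)$ is a non-zero polynomial that vanishes at $\mu(Z)$. Otherwise all the signs would be constant for $Y$ near $\mu(Z)$, which is impossible for the graph of a function.

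Suppose that the entries of $Z$ are $\alpha$th powers of integers in $[0,n^2]$. They are algebraic integers whose conjugates have modulus at most $n^{2\alpha}$, and they generate a field of degree at most $q^{m^4}$, where $q$ is the denominator of $\alpha$. The norm of a non-zero algebraic integer has modulus at least one. Hence the non-zero coefficients of $F_j(Z,\cdot)$ have modulus between $n^{-A_1}$ and $n^{A_1}$. By Cauchy's bound on roots,
\begin{equation}
\label{eq:gap}
\mu(Z)=0\qquad\text{or}\qquad\mu(Z)\ge n^{-A_2}.
\end{equation}
Here $A_1$ and $A_2$ depend only on $\alpha$, $m$ and $\mathcal{K}$.

Consider all pairs $(N,M)\in\cN_n^2$ with $|t_{r,b}(N)-t_{r,b}(M)|\le n^{-A}$, and their vectors $((N_xM_y)^\alpha)_{x,y}$. Let the rows of $Z$ be a maximal linearly independent set of these vectors, completed by zero rows. Each entry of $Z\,c(r,b)$ has modulus at most $(\sum_xr_x)^2n^{2\alpha-A}$. If $A$ is large enough, \eqref{eq:gap} forces $\mu(Z)=0$. So some $(r',b')\in\mathcal{K}$ satisfies $t_{r',b'}(N)=t_{r',b'}(M)$ for all these pairs at once. Theorem~\ref{thm:main}(i), applied to $(r',b')$, completes the proof.
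\end{proof}

\section{Optimality of the Exponent and of the Condition on the Order}
\label{sec:sharp}

Both the rate and the hypothesis on $\alpha$ in Theorem~\ref{thm:main} are tested by one-parameter $\alpha$-exponential families. In the next theorem $\Theta$ is a small interval around $0$.

\begin{theorem}
\label{thm:sharp}
Let $m\ge3$.
\begin{enumerate}
\item[(a)] Let $\alpha>0$, $\alpha\ne1$. Let $Q\in\cP$ satisfy $Q(1)=Q(2)=Q(3)/2$. Put $f(x):=Q(x)^{1-\alpha}b_x$, where the $b_x$ are distinct and $b_1+b_2=2b_3$. Then $\mathscr{E}_\alpha(Q,f,\Theta)$ is separating, and under its member $R=Q$,
\[
\Pr(N\text{ is ambiguous})\ge\big(\tfrac18-o(1)\big)n^{-1/2}.
\]
\item[(b)] Let $\alpha\ge2$ be an integer, let $Q$ be uniform, and put $f(x):=x$. Then $\mathscr{E}_\alpha(Q,f,\Theta)$ is separating, and $T_4$ takes at most $mn^{2\alpha}$ values. If $m>4\alpha+1$, then $\Pr(N\text{ is ambiguous})\to1$ under every $R\in\cP$.
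\end{enumerate}
\end{theorem}

\begin{proof}
In both cases the numbers $f(x)/Q(x)^{1-\alpha}$ are distinct, so the family is separating. Since $T_4$ is sufficient, distinct histograms with the same value of $T_4$ are ambiguous.

(a) Suppose that $(N_1,N_2,N_3)=(j,j,2l)$. The first three letters contribute
\[
2Q(1)^{1-\alpha}(j^\alpha+l^\alpha)
\]
to the denominator of \eqref{eq:T4}, and $b_3$ times this quantity to the numerator. So replacing $(j,j,2l)$ by $(l,l,2j)$ changes neither $n$ nor $T_4$, and $N$ is ambiguous if $j\ne l$.

Put $S:=N_1+N_2$. Conditionally on $N_3$ and on an even value of $S$, the event $N_1=N_2$ has probability $\binom S{S/2}2^{-S}\ge1/(2\sqrt n)$. If $m\ge4$, then $S$, $N_3$ and $S+N_3$ are non-degenerate binomial variables. Hence $S$ and $N_3$ are both even with probability tending to $1/4$. Also $\Pr(S=N_3)\to0$, and the bound follows. If $m=3$, every histogram with $N_1=N_2$ has $T_4=b_3$, and so is ambiguous for $n\ge2$. The bound then follows because $S$ is even with probability tending to $1/2$.

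(b) Up to a constant factor, $T_4$ is the ratio of the positive integers $\sum_xxN_x^\alpha\le mn^\alpha$ and $\sum_xN_x^\alpha\le n^\alpha$. So it takes at most $mn^{2\alpha}$ values, and there are at most that many unambiguous histograms. By \eqref{eq:maxprob}, their total probability is $O(n^{2\alpha-(m-1)/2})$.
\end{proof}

Thus, for non-integer $\alpha$ and the source in (a), the largest probability of ambiguity over all separating models is exactly $n^{-1/2+o(1)}$. The remaining integer order, $\alpha=1$, is maximum likelihood, where the sample mean gives the compression described in Section~\ref{sec:intro}.

\section{The Estimating Equation in General Models}
\label{sec:estimating}

Sufficiency asks for the entire likelihood function, up to a constant. One may hope to do better with a statistic that only allows the estimator to be computed. The next theorem shows that, to first order in the entropy, nothing is gained. Since it concerns only \eqref{eq:estimating}, it applies equally to the Cressie--Read form of the divergence.

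\begin{theorem}
\label{thm:estimator}
Let $\alpha>0$ be a non-integer. Let $\Pi\subset\cP$ be a differentiable model on an open set $\Theta\subset\R^k$. Suppose that, at each $\theta$, at most one of the vectors $s(x;\theta)$, $x\in\X$, is zero.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there are sets $\mathcal{G}_n\subset\cN_n$ and a number $n_0$, independent of $\Pi$, with the following properties. Under every $R\in\cP$ we have $\Pr(N\in\mathcal{G}_n)\to1$. For $n\ge n_0$, each $\theta\in\Theta$ solves \eqref{eq:estimating} for at most $n^\eta$ members of $\mathcal{G}_n$.
\item[(ii)] If an estimator $\hat\theta_n$ solves \eqref{eq:estimating} with probability tending to one under $R\in\cP$, then
\[
\Ent(\hat\theta_n)\ge\Big(\frac{m-1}2-o(1)\Big)\log n.
\]
The same bound holds for every statistic of which $\hat\theta_n$ is a function.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<\kappa<\min\{1/6,\eta/(2m)\}$, and let $\mathcal{G}_n$ consist of the histograms with the properties listed in Lemma~\ref{lem:rare}(c). Given $\theta$, take the inner product of \eqref{eq:estimating} with a vector that is not orthogonal to any non-zero score. This gives an equation
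\[
\sum_xc_xN_x^\alpha=0
\]
in which at most one $c_x$ vanishes.

For a solution $N\in\mathcal{G}_n$, partition $\{x:c_x\ne0\}$ into sets $I$ such that $\sum_{x\in I}c_xN_x^\alpha=0$ and no non-empty proper subsum vanishes. Each $I$ has at least two elements. The number of possible partitions is bounded, and a count with $c_x=0$ is determined by the other counts. So (i) will follow if we show that, for given $c$ and $I$, there are at most $n^{2|I|\kappa+o(1)}$ possibilities for $(N_x)_{x\in I}$, uniformly in $c$.

\medskip
(a) \emph{Rational $\alpha=p/q$.} Apply Lemma~\ref{lem:rational} to $(c_x)_{x\in I}$ with $B=n$. Since no proper subsum vanishes, all $N_x$ with $x\in I$ have the same class in $G_E$. Thus
\[
N_x=a_x\,\sigma\,\rho_x^q\qquad(x\in I),
\]
where $a_x$ is a $q$th-power-free product of primes dividing $E$, and the integer $\sigma$ does not depend on $x$. Since $N\in\mathcal{G}_n$ and $|I|\ge2$, we have $\sigma\le n^\kappa$ and $\rho_x\le n^\kappa$. By \eqref{eq:omega}, each $a_x$ has $n^{o(1)}$ possible values. This leaves at most $n^{(|I|+1)\kappa+o(1)}$ possibilities.

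\medskip
(b) \emph{Irrational $\alpha$.} Fix $x_0\in I$. The vector $(N_x/N_{x_0})_{x\in I}$ is a rational point of height at most $n$ in the set
\[
\Big\{z\in(0,\infty)^I:z_{x_0}=1,\ \sum_{x\in I}c_xz_x^\alpha=0,\ \text{no non-empty proper subsum vanishes}\Big\}.
\]
These sets form a definable family indexed by $c$. None contains a non-constant Nash arc. Indeed, the coordinates of such an arc would fall into at least two classes of proportional functions, and by Lemma~\ref{lem:irrational} the subsum over each class would vanish. So all blocks are points, and the Counting Theorem leaves $O(n^\kappa)$ possibilities for the ratios. The ratios and the greatest common divisor, which is at most $n^\kappa$, determine $(N_x)_{x\in I}$. This gives $O(n^{2\kappa})$ possibilities and completes the proof of (i).

\medskip
(c) \emph{The entropy bound.} Condition on whether or not $N$ lies in $\mathcal{G}_n$ and $\hat\theta_n$ solves \eqref{eq:estimating}. By (i),
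\[
\Ent(N\mid\hat\theta_n)\le\log2+\eta\log n+o(1)\log|\cN_n|.
\]
As $\eta$ is arbitrary, $\Ent(N\mid\hat\theta_n)=o(\log n)$. Now use $\Ent(\hat\theta_n)\ge\Ent(N)-\Ent(N\mid\hat\theta_n)$ and \eqref{eq:maxprob}. The last assertion holds because applying a function cannot increase entropy.
\end{proof}

For example, the binomial model with $m-1$ trials satisfies the condition on the scores. Under this model the maximum likelihood estimator is a multiple of the sample mean and has entropy $\frac12\log n+O(1)$. The minimum Hellinger distance estimator is consistent, so it is an interior root of \eqref{eq:estimating} with probability tending to one. Its entropy is therefore at least $(\frac{m-1}2-o(1))\log n$.

\section{Summary}
\label{sec:summary}

The four sufficient statistics of \cite{GK17} have the same dimension, but they differ in how much they can compress. Three of them can reduce the histogram to $O(n)$ values on a separating model. For the generalized Hellinger likelihood of non-integer order, every sufficient statistic on every separating model distinguishes almost all histograms. The probability of an exception is at most $n^{-1/2+o(1)}$, and this rate is attained. Under the score condition of Theorem~\ref{thm:estimator}, even the estimator retains almost all the entropy of the histogram.

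These statements concern a fixed alphabet and exact, or very precise, values. They do not prevent one from rounding an estimator to its statistical accuracy and storing only the result. We have not removed the factor $n^{o(1)}$ in Theorem~\ref{thm:main}, found the least exponent $A$ in Theorem~\ref{thm:digits}, or extended that theorem to irrational orders.

\appendix

\section{Rigidity of the Split Equations}
\label{app:rigidity}

We prove Lemma~\ref{lem:rigidity}. Let $U=(U_1,\dots,U_m)$ be indeterminates. With each partition $\pi$ of $\X\times\X$ associate the linear system
\begin{equation}
\label{eq:generic}
\sum_{(x,y)\in S}(b_y-b_x)\,U_xW_y=0\qquad(S\in\pi)
\end{equation}
in the unknowns $W_1,\dots,W_m$. Define $\Delta_b$ as the product of the following non-zero homogeneous polynomials:
\begin{itemize}
\item[(A)] $\sum_{x\in I,\,y\notin I}(b_y-b_x)U_xU_y$, for each non-empty proper subset $I$ of $\X$;
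\item[(B)] one non-zero $m\times m$ minor of \eqref{eq:generic}, for each $\pi$ whose system has rank $m$ over $\R(U)$.
\end{itemize}
Its degree is bounded in terms of $m$. Let $g,h,u,w$ be as in the lemma, and let $q$ be the integer in the definition of freeness. Congruences below are modulo $q$, and so are equalities if $q=0$. Let $\delta_1,\dots,\delta_m$ be the standard basis of $\Z^m$.

\medskip
\noindent\emph{Step 1: all $w_y$ are positive, and the $h_y$ are distinct.}
Let $G_0$ be the subgroup generated by the differences $g_x-g_y$. By freeness, $G_0\cong(\Z/q\Z)^{m-1}$. Choose $y_0$ with $w_{y_0}>0$, and put
\[
J:=\{y:w_y>0,\ h_y-h_{y_0}\in G_0\}.
\]
Let $G_1\subset G_0$ be generated by the elements $h_y-h_{y_0}$, $y\in J$. Put $I:=\{x:g_x-g_1\in G_1\}$, so that $1\in I$.

Sum \eqref{eq:split} over $\gamma\in g_1+h_{y_0}+G_0$. The pairs with $w_y>0$ that occur are exactly those in $\X\times J$. Next sum \eqref{eq:split} over $\gamma\in g_1+h_{y_0}+G_1$. The pairs with $w_y>0$ that occur are now those in $I\times J$. The two resulting equations say that
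\[
\frac{\sum_{x\in\X}b_xu_x}{\sum_{x\in\X}u_x}
=\frac{\sum_{y\in J}b_yw_y}{\sum_{y\in J}w_y}
=\frac{\sum_{x\in I}b_xu_x}{\sum_{x\in I}u_x}.
\]
If $I\ne\X$, the $u$-weighted averages of $b$ over $I$ and over its complement are therefore equal. Then a factor of type (A) vanishes at $u$, contrary to assumption. Hence $I=\X$ and $G_1=G_0$.

The group $G_0$ cannot be generated by fewer than $m-1$ elements. So $J=\X$, and the $h_y$ are distinct. Write
\[
h_y-h_{y_0}=\sum_xe_y(x)\,g_x,
\]
where $e_y\in\Z^m$ has coordinate sum zero. The $e_y$ are pairwise incongruent. Also, $g_x+h_y=g_{x'}+h_{y'}$ holds if and only if $\delta_x+e_y\equiv\delta_{x'}+e_{y'}$.

\medskip
\noindent\emph{Step 2: a polynomial identity.}
Let $\pi$ be the partition of $\X\times\X$ according to the residue of $\delta_x+e_y$. At $U=u$, the system \eqref{eq:generic} has the non-zero solution $w$. No factor of type (B) vanishes at $u$, so the system has rank less than $m$ over $\R(U)$. It therefore has a non-zero solution $W\in\R[U]^m$.

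For $c\in(\Z/q\Z)^m$, let $W_y^c$ be the sum of the terms of $W_y$ whose exponent vectors are congruent to $e_y+c$. Consider the equation of \eqref{eq:generic} that belongs to a residue $\gamma$. Its terms with exponent congruent to $\gamma+c$ are exactly those coming from $W^c$. So each $W^c$ is again a solution. Replace $W$ by a non-zero $W^c$. Then distinct $W_y$ have no monomial in common, and in particular $\sum_yW_y\ne0$.

Adding all the equations \eqref{eq:generic} gives
\[
\Big(\sum_xU_x\Big)\Big(\sum_yb_yW_y\Big)=\Big(\sum_xb_xU_x\Big)\Big(\sum_yW_y\Big).
\]
The linear forms $\sum_xU_x$ and $\sum_xb_xU_x$ are coprime. With $a_x:=(1,b_x)\in\R^2$, there is thus a non-zero polynomial $F$ such that
\begin{equation}
\label{eq:factor}
\sum_yW_y\,a_y=F\cdot\sum_xU_x\,a_x.
\end{equation}
No two of the vectors $a_y$ are parallel. The left side of \eqref{eq:factor} therefore has the following property.
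\begin{itemize}
\item[($*$)] If the coefficient of a monomial $U^\nu$ is a non-zero multiple of $a_y$, then $\nu\equiv e_y+c$.
\end{itemize}

\medskip
\noindent\emph{Step 3: the form of the $e_y$.}
Fix $x\ne y$. Regard $F$ as a polynomial in the other $m-2$ variables, with coefficients in $\R[U_x,U_y]$. Choose a monomial $\omega$ of least degree that has a non-zero coefficient, and let $F_0$ be a non-zero homogeneous component of this coefficient. By the minimality of $\omega$, the terms of the right side of \eqref{eq:factor} that have the monomial $\omega$ in the other variables and degree $\deg F_0+1$ in $U_x,U_y$ add up to
\[
\omega\,F_0\cdot(U_xa_x+U_ya_y).
\]
In this expression, the term with the highest power of $U_x$ has as its coefficient a non-zero multiple of $a_x$. The term with the highest power of $U_y$ has a non-zero multiple of $a_y$. Their exponent vectors differ by a multiple of $\delta_x-\delta_y$. By ($*$),
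\[
e_x-e_y\equiv d_{xy}(\delta_x-\delta_y)
\]
for some integer $d_{xy}=d_{yx}$.

For distinct $x,y,z$, add the congruences for $(x,y)$, $(y,z)$ and $(z,x)$, and read off coordinate $x$. This gives $d_{xy}\equiv d_{xz}$. So all the $d_{xy}$ are congruent to one integer $d$, and $d\not\equiv0$ because the $e_y$ are incongruent. Thus $e_y\equiv e+d\,\delta_y$ for some fixed $e\in\Z^m$.

\medskip
\noindent\emph{Step 4: conclusion.}
For $x\ne y$, the residue of $\delta_x+d\,\delta_y$ has support exactly $\{x,y\}$. So $(y,x)$ is the only other off-diagonal pair that can occur in the same equation of \eqref{eq:split} as $(x,y)$. Diagonal pairs contribute zero, and $(b_y-b_x)u_xw_y\ne0$ by Step~1. Hence $(y,x)$ does occur, and the equation reads
\[
(b_y-b_x)(u_xw_y-u_yw_x)=0.
\]
This holds for all $x\ne y$, so $w$ is proportional to $u$. \qed

\section{Probability of the Exceptional Histograms}
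\label{app:rare}

We prove Lemma~\ref{lem:rare}. Stirling's formula gives
\begin{equation}
\label{eq:maxprob}
\max_{M\in\cN_n}\Pr(N=M)=O\big(n^{-(m-1)/2}\big).
\end{equation}
Put $H:=\sqrt n\log n$, and call the set of histograms with $|N_x-nR(x)|\le H$ for all $x$ the \emph{window}. By Hoeffding's inequality, its complement has probability at most $2me^{-2\log^2n}$. So it suffices to count exceptional histograms in the window and multiply by \eqref{eq:maxprob}. For large $n$, every histogram in the window has $N_x\ge nR(x)/2$ for all $x$.

We use two elementary facts. First, for fixed $A$ and $q$, an integer $E\le n^A$ has $n^{o(1)}$ divisors, and hence
\begin{equation}
\label{eq:omega}
q^{\#\{\text{primes dividing }E\}}=n^{o(1)},
\end{equation}
uniformly in $E$. Second, fix integers $a\ge1$ and $j\ge2$. For every integer $\rho\ge1$,
\[
a(\rho+1)^j-a\rho^j\ge a\rho^{j-1}\ge\sqrt{a\rho^j}.
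\]
So a coordinate of a histogram in the window has only $O(\log n)$ possible values of the form $a\rho^j$, uniformly in $a$.

\medskip
(a) By uniform cell decomposition \cite[Ch.~3]{vdD}, each member $Y$ of the family is a union of a bounded number of cells in $\R^{m-1}$. If $Y$ has empty interior, none of these cells is open. On each of them, the projection that omits a suitable coordinate is injective. Therefore $O(H^{m-2})$ histograms in the window satisfy $N/n\in Y$. Their probability is at most $n^{-1/2+o(1)}$.

\medskip
(b) Every element of $G_E$ is annihilated by $q$. So if the classes are not free, there is a non-zero $\nu\in\{0,\dots,q-1\}^m$ with $\sum_x\nu_x[N_x]=0$. There are boundedly many such vectors. Fix one, and suppose without loss of generality that $\nu_1\ne0$. Put $j:=q/\gcd(\nu_1,q)\ge2$.

Fix $N_3,\dots,N_m$ in one of $O(H^{m-2})$ ways. This fixes $S:=N_1+N_2$ and
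\[
E':=E\,S\,N_3\cdots N_m\le n^{A+m}.
\]
A prime that divides $N_1$ but not $E'$ divides none of $N_2,\dots,N_m$. The relation then forces its exponent in $N_1$ to be a multiple of $j$. Thus $N_1=a\rho^j$, where $a$ is a $j$th-power-free product of primes dividing $E'$. By \eqref{eq:omega} there are $n^{o(1)}$ choices of $a$, and each allows $O(\log n)$ values of $N_1$. In all there are at most $H^{m-2}n^{o(1)}$ exceptional histograms in the window, and their probability is at most $n^{-1/2+o(1)}$.

\medskip
(c) Fix $x\ne y$ and all the other counts. Then $S:=N_x+N_y$ is fixed, and $\gcd(N_x,N_y)$ is one of its $n^{o(1)}$ divisors. A divisor larger than $n^\kappa$ divides at most $2Hn^{-\kappa}+1$ of the possible values of $N_x$. So $\Pr(\gcd(N_x,N_y)>n^\kappa)\le n^{-\kappa+o(1)}$.

Next consider the values $N_x=a\rho^2$ in the window with $\rho>n^\kappa$. Those with $\rho\le n^{1/3}$ number at most
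\[
\sum_{n^\kappa<\rho\le n^{1/3}}\Big(\frac{2H}{\rho^2}+1\Big)=O\big(Hn^{-\kappa}+n^{1/3}\big).
\]
Those with $\rho>n^{1/3}$ have $a\le n^{1/3}$, so they number $O(n^{1/3}\log n)$. Each value of $N_x$ occurs in $O(H^{m-2})$ histograms of the window. Since $\kappa<1/6$, the probability is again at most $n^{-\kappa+o(1)}$. \qed

\end{document}
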